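# On the Existence of Convex Complementarity Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** A complementarity function cannot be both convex and differentiable. We determine what happens when differentiability is dropped and any number of equations is allowed. For a proper cone in $\mathbb R^n$, complementarity can be expressed by continuous semistrictly quasiconvex equations if and only if the conjugate faces of the cone satisfy a stability condition. In that case two sublinear equations suffice, and for $n\geqslant2$ one equation never does. A homogeneous cone is stable exactly when it is symmetric, and the copositive, completely positive and doubly nonnegative cones of order at least three are unstable. We also locate the unavoidable points of nondifferentiability for a class containing all polyhedral and symmetric cones. Finally, among proper cones, only the polyhedral ones admit a finite convex system with a linear error bound at the origin.

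**Keywords** Complementarity function · Generalized convexity · Conjugate face · Homogeneous cone · Error bound

**Mathematics Subject Classification** 90C33 · 26B25 · 52A20

## 1 Introduction

Reformulating complementarity conditions as equations goes back to Mangasarian [1]. The functions used for this purpose are called NCP functions in the scalar case and C-functions for general cones; see [2–4] for many constructions. Some of them, such as the Fischer–Burmeister NCP function [5], are convex, and others are differentiable. Miri and Effati [6, Theorem 3.1] showed that no NCP function is pseudoconvex, so that these two properties exclude each other. Huang, Chen and Martínez-Legaz [7] extended the incompatibility of convexity and differentiability to complementarity over general cones, in spaces of possibly infinite dimension.

The obstructions in [6,7], which are the closest earlier results, concern differentiable functions. They do not say whether convexity can be achieved once differentiability is given up. We answer this question for every proper cone in $\mathbb R^n$, for systems of any size, and for a class of functions that contains both the convex and the pseudoconvex ones. By our main result, Theorem 3.2, such a system exists precisely when the cone is *stable*, a condition on limits of conjugate faces. For unstable cones, nonexistence therefore holds with no smoothness assumption. These include every nonsymmetric homogeneous cone and several standard matrix cones. For stable cones we describe what convexity costs, in terms of smoothness and of error bounds. To our knowledge these characterizations are new.

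Section 2 fixes the terminology, and Sect. 3 contains the main theorem. Section 4 gives a pointwise form of the theorem of Miri and Effati, together with a converse. Section 5 decides stability for several classes of cones. Error bounds are treated in Sect. 6, and Sect. 7 concludes.

## 2 Preliminaries

This section introduces the functions and cones that we study. Unless stated otherwise, $K\subset\mathbb R^n$, $n\geqslant 1$, is a proper cone: closed, convex, pointed and with nonempty interior. Its dual cone is $K^*$. We put

$$C:=K\times K^*,\qquad \Gamma:=\{(x,y)\in C:\langle x,y\rangle=0\},$$

so that $C^*=K^*\times K$. The Euclidean projection onto a closed convex set $A$ is denoted by $P_A$.

**Definition 2.1** A map $\Phi=(\varphi_1,\dots,\varphi_m):\mathbb R^{2n}\to\mathbb R^m$ is a *C-function* for $K$ iff $\Phi^{-1}(0)=\Gamma$. A convexity property of $\Phi$ means that property of each component.

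NCP functions are the case $K=\mathbb R_+$, $m=1$.

**Definition 2.2** A real function $\varphi$ is *quasiconvex* iff its sublevel sets are convex. It is *semistrictly quasiconvex* iff $\varphi(z')<\varphi(z)$ implies $\varphi<\varphi(z)$ on $]z,z'[$. It is *pseudoconvex at $z$* iff it is differentiable at $z$ and $\varphi(z')<\varphi(z)$ implies $\langle\nabla\varphi(z),z'-z\rangle<0$, and *pseudoconvex* iff this holds at every $z$. We write $\mathcal S$ for the class of continuous semistrictly quasiconvex functions.

The class $\mathcal S$ contains all finite convex functions and all pseudoconvex functions, and its members are quasiconvex [8, Chap. 9]. Each $(x,y)\in C$ is the midpoint of $(2x,0)$ and $(0,2y)$. Hence, by the midpoint argument of [6],

$$\varphi\text{ quasiconvex and }\varphi=0\text{ on }\Gamma\quad\Longrightarrow\quad\varphi\leqslant0\text{ on }C.\tag{1}$$

For $A\subset K$ let $A^\triangle:=K^*\cap A^\perp$, and for $B\subset K^*$ let $B^\triangle:=K\cap B^\perp$. Let $\mathcal F$ be the set of exposed faces of $K$, including $\{0\}$ and $K$. Then $F^{\triangle\triangle}=F$ for $F\in\mathcal F$, and

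$$\Gamma=\bigcup_{F\in\mathcal F}F\times F^\triangle.\tag{2}$$

Limits of closed convex cones are taken in the Painlevé–Kuratowski sense. Every sequence of such cones has a convergent subsequence, and $A_k\to A$ iff $P_{A_k}\to P_A$ pointwise [9, Chap. 4].

**Definition 2.3** A pair $(A,B)$ is a *limit pair* iff $F_k\to A$ and $F_k^\triangle\to B$ for some sequence $F_k\in\mathcal F$. The cone $K$ is *stable* iff $B^\triangle\perp A^\triangle$ for every limit pair. It is *strongly stable* iff every limit pair has the form $(F,F^\triangle)$ with $F\in\mathcal F$.

**Remark 2.1** Strong stability implies stability. Both properties pass from $K$ to $K^*$, since conjugation is a bijection between their exposed faces. Both are invariant under a linear isomorphism $T$, which carries $(F,F^\triangle)$ to $(TF,T^{-\top}F^\triangle)$. In particular, they do not depend on the inner product.

## 3 Existence and Nonexistence of Convex C-Functions

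We first show that a single quasiconvex equation fails in every dimension above one. We then characterize the cones for which a system succeeds.

**Theorem 3.1** *Let $X$ be a real Banach space of dimension at least two, and let $K\subset X$ be a closed convex cone that is not a subspace. No quasiconvex function $\varphi:X\times X^*\to\mathbb R$ that is continuous along lines has zero set $\Gamma$.*

*Proof* Suppose that $\varphi$ is such a function. Take $x\in K$ with $-x\notin K$. Separation gives $y\in K^*$ with $\langle x,y\rangle=1$. Choose $x'\neq0$ with $\langle x',y\rangle=0$, and then $y'\in X^*$ with $\langle x,y'\rangle=0$ and $\langle x',y'\rangle=1$. Put $z=(x,y)$ and $z'=(x',y')$. Since

$$\langle\alpha x+\beta x',\alpha y+\beta y'\rangle=\alpha^2+\beta^2,$$

the segments $[z,z']$ and $[z',-z]$ miss $\Gamma$. By (1), $\varphi(z)<0$, and continuity along these segments gives $\varphi(-z)<0$. Quasiconvexity now yields $\varphi(0)<0$, although $0\in\Gamma$. □

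For systems we need two lemmas. The first attaches a linear estimate to each exposed face.

**Lemma 3.1** *Let $\varphi\in\mathcal S$ vanish on $\Gamma$, and put $\delta(z):=\operatorname{dist}(z,\{\varphi\geqslant0\})$. For each $F\in\mathcal F$ there is $g_F\in F^\triangle\times F$ such that $\|g_F\|\leqslant1$ and*

$$\delta(z)\leqslant\langle g_F,z\rangle\quad\text{for all }z\in C.$$

*Proof* The set $U=\{\varphi<0\}$ is open and convex. If it is empty, take $g_F=0$. Otherwise, (1) and semistrict quasiconvexity give $C\subset\operatorname{cl}U$.

The convex set $M=F\times F^\triangle$ misses $U$. Thus there are a unit vector $g$ and a number $\alpha$ with $\langle g,\cdot\rangle>\alpha$ on $U$ and $\langle g,\cdot\rangle\leqslant\alpha$ on $M$. From $0\in M\subset C\subset\operatorname{cl}U$ we get $\alpha=0$, $g\perp M$ and $g\in C^*$. Hence $g\in F^\triangle\times F$. For $z\in C$, the point $z-\langle g,z\rangle g$ lies outside $U$, so $\delta(z)\leqslant\langle g,z\rangle$. □

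The second lemma uses a selection modeled on the classical Steiner point. For a closed convex cone $A\subset\mathbb R^n$, let

$$\sigma(A):=\int_{\|\theta\|\leqslant1}P_A(\theta)\,d\theta\in A,$$

and define the compact set

$$G:=\operatorname{cl}\{(\sigma(F^\triangle),\sigma(F)):F\in\mathcal F\}\subset C^*.$$

**Lemma 3.2** *Every element of $G$ equals $(\sigma(B),\sigma(A))$ for some limit pair $(A,B)$, and*

$$C\cap(\sigma(B),\sigma(A))^\perp=B^\triangle\times A^\triangle.\tag{3}$$

*If $K$ is stable, then a point $z\in C$ lies in $\Gamma$ if and only if $G\cap z^\perp\neq\emptyset$.*

*Proof* The map $\sigma$ is continuous by dominated convergence. Passing to convergent subsequences of faces gives the first assertion.

Let $y\in K^*$ be orthogonal to $\sigma(A)$. The continuous nonnegative function $\langle y,P_A(\cdot)\rangle$ then vanishes on the unit ball, so $y\perp A$. Thus $\{\sigma(A)\}^\triangle=A^\triangle$, and likewise $\{\sigma(B)\}^\triangle=B^\triangle$. This proves (3). The last assertion follows from (2), (3) and Definition 2.3. □

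**Theorem 3.2** *For a proper cone $K\subset\mathbb R^n$, the following are equivalent:*

1. *$\Gamma$ is the common zero set of a finite or infinite family of functions in $\mathcal S$;*
2. *$K$ is stable;*
3. *$K$ has a sublinear C-function with two components.*

*If $n\geqslant2$, no C-function of class $\mathcal S$ has only one component.*

*Proof* Assume 1. Let $(F_k,F_k^\triangle)\to(A,B)$ and $z\in B^\triangle\times A^\triangle$. Fix a member $\varphi$ of the family. The vectors $g_{F_k}$ of Lemma 3.1 have a cluster point $g\in B\times A$, and therefore $\delta(z)\leqslant\langle g,z\rangle=0$. This means $\varphi(z)\geqslant0$, so $\varphi(z)=0$ by (1). As $\varphi$ was arbitrary, $z\in\Gamma$. Hence $K$ is stable.

Assume 2, and define

$$\mu(z):=\min_{g\in G}\langle g,z\rangle,\qquad\Phi(z):=\big(\operatorname{dist}(z,C),\,-\mu(z)\big).\tag{4}$$

Both components are finite and sublinear. Since $G\subset C^*$, Lemma 3.2 gives $\Phi^{-1}(0)=\Gamma$. Thus 3 holds.

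Clearly 3 implies 1. The final assertion follows from Theorem 3.1. □

**Remark 3.1** Convexity with respect to a cone order leads to the same answer. If a map $\Phi$ is convex with respect to a pointed closed convex cone $D\subset\mathbb R^m$, then the functions $\langle\lambda,\Phi\rangle$, $\lambda\in D^*$, are convex and have common zero set $\Phi^{-1}(0)$. Conversely, let $K$ be stable and $n\geqslant2$. With $\varphi_1,\varphi_2$ from (4) and linearly independent $k_1,k_2\in K$, the map $\varphi_1k_1+\varphi_2k_2$ is a $K$-convex C-function with values in $\mathbb R^n$.

**Remark 3.2** In statement 1, the class $\mathcal S$ cannot be enlarged to all continuous quasiconvex functions. Every closed set is the common zero set of a family of functions $\min\{0,\|z-c\|-\rho\}$, whereas Sect. 5 exhibits unstable cones.

## 4 Differentiability of Convex C-Functions

We now ask where a convex C-function must fail to be differentiable.

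**Definition 4.1** A pair $(x,y)\in\Gamma$ is *degenerate* iff $\{y\}^\triangle$ and $\{x\}^\triangle$ are not orthogonal.

The origin is always degenerate. For $K=\mathbb R^n_+$, degeneracy means that $x_i=y_i=0$ for some $i$.

**Theorem 4.1** *Let $\Phi$ be a quasiconvex C-function and let $z_0\in\Gamma$ be degenerate. Then some component of $\Phi$ is not pseudoconvex at $z_0$. In particular, a convex C-function is nondifferentiable at every degenerate pair.*

*Proof* Write $z_0=(x_0,y_0)$, and take $x\in\{y_0\}^\triangle$ and $y\in\{x_0\}^\triangle$ with $\langle x,y\rangle>0$. Then $z=z_0+(x,y)\in C\setminus\Gamma$. By (1), some component $\varphi$ satisfies $\varphi(z)<0=\varphi(z_0)$. The rays from $z_0$ in the directions $(x,0)$ and $(0,y)$ lie in $\Gamma$. If $\varphi$ is differentiable at $z_0$, it follows that $\langle\nabla\varphi(z_0),z-z_0\rangle=0$. So $\varphi$ is not pseudoconvex at $z_0$. □

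For $K=\mathbb R_+$, $m=1$ and $z_0=0$, this gives [6, Theorem 3.1], whose gradient computation we have followed. For the converse we use the classical duality between strict convexity and smoothness [10].

**Lemma 4.1** *Let $Q$ be a nonempty compact convex set. There is a convex function $h$ with zero set $Q$ such that $0\leqslant h\leqslant\operatorname{dist}^2(\cdot,Q)$, $h$ grows superlinearly, and every nontrivial segment on which $h$ is affine lies in $Q$.*

*Proof* The set $Q$ is the intersection of the closed balls containing it. By the Lindelöf property, countably many of them, $D_1,D_2,\dots$, suffice. Put $h=\sum_j2^{-j}\operatorname{dist}^2(\cdot,D_j)$. Only the last property needs verification. If $h$ is affine on a segment, so is each summand. The squared distance to a ball has a positive definite Hessian outside the ball. Hence the segment lies in every $D_j$. □

**Theorem 4.2** *If $K$ is stable, it has a convex C-function with two components that is continuously differentiable outside $\Gamma$. If $K$ is strongly stable, this function can be chosen so that its points of nondifferentiability are exactly the degenerate pairs.*

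*Proof* Apply Lemma 4.1 to $Q=\operatorname{conv}G\subset C^*$, and set

$$\psi(z):=-\min_{g\in C^*}\{\langle g,z\rangle+h(g)\},\qquad\Psi(z):=\big(\operatorname{dist}^2(z,C),\psi(z)\big).$$

The minimum is attained, and $\psi$ is finite and convex. For $z\in C$, both terms under the minimum are nonnegative and $Q\cap z^\perp=\operatorname{conv}(G\cap z^\perp)$. By Lemma 3.2, $\Psi$ is a C-function. Moreover, for $z\in\Gamma$ the set of minimizers is $\operatorname{conv}(G\cap z^\perp)$.

The first component of $\Psi$ is continuously differentiable. The second is differentiable at $z$ exactly when the minimizer is unique [10, Theorems 23.5 and 25.1]. Suppose that there are two minimizers. Then $h$ is affine between them, so some minimizer $g$ lies in $Q$. For $g'\in C^*$ and $t\in\,]0,1]$, comparison with $g+t(g'-g)$ gives

$$0\leqslant t\langle g'-g,z\rangle+t^2\|g'-g\|^2.$$

Thus $\langle g'-g,z\rangle\geqslant0$ for all $g'\in C^*$. This forces $z\in C$ and $\langle g,z\rangle=0$, so $z\in\Gamma$. Hence $\psi$ is differentiable outside $\Gamma$, and by convexity its gradient is continuous there.

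Let $K$ be strongly stable and let $z=(x,y)\in\Gamma$ be nondegenerate. By Lemma 3.2, every element of $G\cap z^\perp$ equals $(\sigma(F^\triangle),\sigma(F))$ for some $F\in\mathcal F$ with $z\in F\times F^\triangle$. Such a face satisfies $\{x\}^{\triangle\triangle}\subset F\subset\{y\}^\triangle$, while nondegeneracy says that $\{y\}^\triangle\subset\{x\}^{\triangle\triangle}$. So $F$ is unique, and $\psi$ is differentiable at $z$. Theorem 4.1 covers the degenerate pairs. □

## 5 Stability of Homogeneous and Matrix Cones

Here we apply the criterion of Theorem 3.2 to concrete cones. A proper cone is *homogeneous* iff its linear automorphisms act transitively on its interior. It is *symmetric* iff it is also self-dual for some inner product.

A symmetric cone is the cone of squares of a Euclidean Jordan algebra with unit $e$, which we equip with the trace inner product. Its faces are the sets $F_c=Q_cK=K\cap\operatorname{range}Q_c$, where $c$ is an idempotent and the quadratic representation $Q_c$ is an orthogonal projection. Moreover, $F_c^\triangle=F_{e-c}$; see [11,12].

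**Proposition 5.1** *Polyhedral proper cones and symmetric cones are strongly stable. Every proper cone of dimension at most three is stable.*

*Proof* A polyhedral cone has finitely many faces. For a symmetric cone, the idempotents form a compact set and $Q_c$ depends continuously on $c$. Thus $c_k\to c$ implies $F_{c_k}\to F_c$ and $F_{e-c_k}\to F_{e-c}$. This proves the first assertion, which covers $n\leqslant2$.

Let $n=3$. Suppose that $(F_k,F_k^\triangle)\to(A,B)$, $x\in B^\triangle$, $y\in A^\triangle$ and $\langle x,y\rangle>0$. No face occurs infinitely often in the sequence. We may therefore take the $F_k$ distinct and different from $\{0\}$ and $K$.

Fix $c\in\operatorname{int}K^*$, let $S=\{a\in K:\langle a,c\rangle=1\}$, and scale $x$ so that $x\in S$. Choose $a_k\in S\cap\operatorname{ri}F_k$ and unit vectors $b_k\in F_k^\triangle$. Along a subsequence, $a_k\to a\in A$ and $b_k\to b\in B$. Since $\langle a,b\rangle=\langle a,y\rangle=\langle x,b\rangle=0$, testing against $a$ and $x$ shows that $b,y,c$ form a basis. Write $b_k=\beta_kb+\alpha_ky+\gamma_kc$, where $\beta_k\to1$.

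For large $k$ there is $a_k'\in[a,x]$ with $\langle a_k',y\rangle=\langle a_k,y\rangle$. Then

$$0\leqslant\langle a_k'-a_k,b_k\rangle=-\beta_k\langle a_k,b\rangle.$$

So $a_k\perp b$, and $F_k$ is a face of $\{b\}^\triangle$. This is impossible, because a cone of dimension at most two has finitely many faces. □

**Example 5.1** Unstable cones exist in every dimension $n\geqslant4$. Let $K\subset\mathbb R^4$ be generated by $\{1\}\times S$, where

$$S=\{(s,t,h):s^2+\min\{t,0\}^2\leqslant h\leqslant1,\ s\leqslant t\leqslant1\}.$$

Identify $K^*$ with the affine functions that are nonnegative on $S$. For small $\varepsilon>0$, the set $S$ coincides near $(-2\varepsilon,-\varepsilon,5\varepsilon^2)$ with the epigraph of $s^2+t^2$. The ray over this point is therefore exposed, and its conjugate face is the ray of $h+4\varepsilon s+2\varepsilon t+5\varepsilon^2$. In the limit, $A$ is the ray over the origin and $B$ is the ray of $h$. Now $x=(1,0,1,0)\in B^\triangle$ and $y=t-s\in A^\triangle$, but $\langle x,y\rangle=1$. For $n>4$, take $K\times\mathbb R_+^{n-4}$.

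The remaining results of this section rest on the following test.

**Lemma 5.1** *Let $(x,y)\in C\setminus\Gamma$. Suppose that there are $(x_k,y_k)\in\Gamma$ and $\varepsilon_k\to0$ such that*

$$\langle u,x\rangle\leqslant\varepsilon_k\|u\|\ \text{ for }u\in\{x_k\}^\triangle,\qquad\langle v,y\rangle\leqslant\varepsilon_k\|v\|\ \text{ for }v\in\{y_k\}^\triangle.$$

*Then $K$ is not stable.*

*Proof* Put $F_k=\{y_k\}^\triangle$, so that $F_k^\triangle\subset\{x_k\}^\triangle$. Any subsequential limit $(A,B)$ of $(F_k,F_k^\triangle)$ has $x\in B^\triangle$ and $y\in A^\triangle$. □

We recall Vinberg's description of homogeneous cones [13], in the normalization of [14, Sect. 2.1]. A *T-algebra* is a real algebra $\mathcal A=\bigoplus_{i,j=1}^r\mathcal A_{ij}$ with an involution $*$ and the following properties:

- $\mathcal A_{ij}\mathcal A_{jk}\subset\mathcal A_{ik}$, $\mathcal A_{ij}\mathcal A_{lk}=0$ for $j\neq l$, and $\mathcal A_{ij}^*=\mathcal A_{ji}$.
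- $\mathcal A_{ii}=\mathbb Re_i$, and $e=\sum_i e_i$ is the identity.
- The trace, which is the sum of the diagonal coefficients, satisfies $\operatorname{tr}(ab)=\operatorname{tr}(ba)$ and $\operatorname{tr}(a(bc))=\operatorname{tr}((ab)c)$. The form $\langle a,b\rangle=\operatorname{tr}(ab^*)$ is an inner product.
- Upper triangular elements multiply associatively and satisfy $w(tt^*)=(wt)t^*$.

Let $\mathcal T_+$ be the set of upper triangular elements with nonnegative diagonal. Up to isomorphism, every homogeneous cone and its dual are given, in the space $\{a:a=a^*\}$, by

$$K=\{tt^*:t\in\mathcal T_+\},\qquad K^*=\{w^*w:w\in\mathcal T_+\}.$$

Reversing the order of the indices gives a T-algebra for $K^*$. Put $n_{ij}=\dim\mathcal A_{ij}$. We also use Vinberg's criterion: if all $n_{ij}$ with $i<j$ are equal, then $K$ is symmetric ([15]; see also [16]).

**Theorem 5.1** *A homogeneous cone has a C-function of class $\mathcal S$ if and only if it is symmetric.*

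*Proof* By Theorem 3.2 and Proposition 5.1, it suffices to show that a stable homogeneous cone $K$ is symmetric. For upper triangular $t$ and $w$, the axioms give

$$\langle tt^*,w^*w\rangle=\operatorname{tr}\big(w^*((wt)t^*)\big)=\|wt\|^2.\tag{5}$$

Let $i<j<k$. We claim that

$$n_{ij}>0\quad\Longrightarrow\quad n_{ik}=n_{jk}.\tag{6}$$

Take a unit vector $p\in\mathcal A_{ij}$. By (5), the map $b\mapsto pb$ embeds $\mathcal A_{jk}$ isometrically in $\mathcal A_{ik}$, so $n_{ik}\geqslant n_{jk}$. Suppose that the inequality is strict. Then some unit vector $q\in\mathcal A_{ik}$ satisfies $p^*q=0$. For $N\in\mathbb N$, put

$$c=N^2p+Nq,\qquad\xi=e-e_i+c,\qquad\eta=e_i-c.$$

We have $\xi,\eta\in\mathcal T_+$, $\eta\xi=0$ and $c^*c=N^4e_j+N^2e_k$. In particular, $(\xi\xi^*,\eta^*\eta)\in\Gamma$.

If $v=tt^*\in K$ is orthogonal to $\eta^*\eta$, then $\eta t=0$, that is, $e_it=ct$. By (5),

$$\langle v,e_i\rangle=\langle v,c^*c\rangle\geqslant N^2\langle v,e_k\rangle.$$

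If $u=w^*w\in K^*$ is orthogonal to $\xi\xi^*$, then $w\xi=0$. Columns $j$ and $k$ of this equation read $we_j=-N^2wp$ and $we_k=-Nwq$. Since $pp^*=qq^*=e_i$, (5) gives

$$\langle u,e_j\rangle=N^4\langle u,e_i\rangle=N^2\langle u,e_k\rangle.$$

Lemma 5.1 now applies with $x=y=e_k$ and $\varepsilon_N=N^{-2}$. This contradicts stability and proves (6).

Applying (6) to the stable cone $K^*$ shows that $n_{jk}>0$ implies $n_{ik}=n_{ij}$. Consequently, whenever two of $n_{ij},n_{ik},n_{jk}$ are positive, all three are equal. The indices thus split into classes, with $n_{ij}=0$ between different classes and $n_{ij}$, $i\neq j$, constant within each class. The cone $K$ is the product of the cones of these classes, and each factor is symmetric by Vinberg's criterion. □

Let $\mathbb S^d_+$ be the cone of positive semidefinite matrices of order $d$. The completely positive cone $\mathrm{CP}_d$ is generated by the matrices $aa^\top$ with $a\geqslant0$, and its dual is the copositive cone. The doubly nonnegative cone $\mathrm{DNN}_d$ consists of the entrywise nonnegative matrices in $\mathbb S^d_+$. For a graph $H$ on $\{1,\dots,d\}$, let $\mathbb S(H)$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $H$.

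**Theorem 5.2** *(a) If $d\geqslant3$ and $K$ is a proper cone with $\mathrm{CP}_d\subset K\subset\mathrm{DNN}_d$, then neither $K$ nor $K^*$ has a C-function of class $\mathcal S$.*

*(b) The cone $\mathbb S^d_+\cap\mathbb S(H)$ in $\mathbb S(H)$ has a C-function of class $\mathcal S$ if and only if $H$ is a disjoint union of complete graphs.*

*Proof* Let $f_1,\dots,f_d$ be the standard basis. When $d\geqslant 3$, put

$$a=N^2f_1+f_2,\qquad b=Nf_1+f_3,\qquad\eta=f_1-N^2f_2-Nf_3,$$

so that $a,b\perp\eta$. We use two observations.

- If $V\succeq0$, $V_{23}\geqslant0$ and $\eta^\top V\eta=0$, then $V\eta=0$. Hence $V_{11}=N^4V_{22}+2N^3V_{23}+N^2V_{33}\geqslant N^2V_{33}$.
- If the leading $3\times3$ block of $U$ is positive semidefinite and $a^\top Ua=b^\top Ub=0$, then this block annihilates $a$ and $b$. Hence $U_{22}=N^4U_{11}=N^2U_{33}$.

In both cases below they allow us to apply Lemma 5.1 with $x=y=f_3f_3^\top$ and $\varepsilon_N=N^{-2}$.

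(a) Take $x_N=aa^\top+bb^\top+(a+b)(a+b)^\top$ and $y_N=\eta\eta^\top$. A matrix $U\in\{x_N\}^\triangle$ is copositive, and its quadratic form vanishes at $a$, $b$ and $a+b$. As $a+b$ is interior to $\mathbb R^3_+$, it is a local minimizer of this form on $\mathbb R^3$. The leading block of $U$ is therefore positive semidefinite. So $K$ is unstable, and by Remark 2.1 so is $K^*$.

(b) A disjoint union of complete graphs gives a symmetric cone. Any other graph can be labeled so that $\{1,2\}$ and $\{1,3\}$ are edges and $\{2,3\}$ is not. The dual cone is the orthogonal projection of $\mathbb S^d_+$ onto $\mathbb S(H)$. Take $x_N=aa^\top+bb^\top$, and let $y_N$ be the projection of $\eta\eta^\top$. The first observation applies to each $V\in\{y_N\}^\triangle$, and the second to a positive semidefinite completion of each $U\in\{x_N\}^\triangle$. So the cone is unstable.

Theorem 3.2 completes the proof. □

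## 6 Error Bounds for Convex C-Functions

A principal reason to accept a nonsmooth C-function is that its residual may bound the distance to $\Gamma$ linearly. We show that, within $\mathcal S$ and under a Lipschitz condition, this happens only for polyhedral cones.

**Definition 6.1** A C-function $\Phi$ has an *error bound of order* $\gamma>0$ with constant $\tau$ iff $\operatorname{dist}(z,\Gamma)\leqslant\tau\|\Phi(z)\|_1^\gamma$ for all $z$ near the origin.

We use the natural residual $R(x,y):=x-P_K(x-y)$; see [2]. It vanishes exactly on $\Gamma$, and Moreau's decomposition gives $(x-R,y-R)\in\Gamma$. Since $2R=x+y-(2P_K-I)(x-y)$ and $2P_K-I$ is nonexpansive, $R$ is $1$-Lipschitz. Hence

$$\|R(z)\|\leqslant\operatorname{dist}(z,\Gamma)\leqslant\sqrt2\,\|R(z)\|.\tag{7}$$

**Lemma 6.1** *Let $\Phi$ be a C-function of class $\mathcal S$ whose components are Lipschitz near the origin, with constants of sum $L$. There are $\rho>0$ and vectors $g_F\in F^\triangle\times F$, $F\in\mathcal F$, such that $\|g_F\|\leqslant L$ and*

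$$\|\Phi(z)\|_1\leqslant\langle g_F,z\rangle\quad\text{for }z\in C,\ \|z\|\leqslant\rho.$$

*Proof* Let each $\varphi_i$ be $L_i$-Lipschitz on the ball of radius $2\rho$. For $z$ as in the statement, a nearest point $z'$ of $\{\varphi_i\geqslant0\}$ lies in this ball, because $\varphi_i(0)=0$. By (1),

$$|\varphi_i(z)|\leqslant\varphi_i(z')-\varphi_i(z)\leqslant L_i\|z-z'\|.$$

Now add the vectors of Lemma 3.1 with weights $L_i$. □

**Theorem 6.1** *A proper cone has a C-function of class $\mathcal S$ that is Lipschitz near the origin and has an error bound of order $1$ if and only if it is polyhedral. For any such function, with $\tau$ and $L$ as above, $K$ has at most $(1+2\tau L)^n$ faces.*

*Proof* Let $\Phi$ be such a function, and write $\tau g_F=(u_F,v_F)$. Lemma 6.1 and positive homogeneity give

$$\operatorname{dist}((x,y),\Gamma)\leqslant\langle u_F,x\rangle+\langle v_F,y\rangle\quad\text{for all }(x,y)\in C.\tag{8}$$

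Put $w_F=v_F-u_F$. Since $u_F\perp v_F$, we have $\|w_F\|\leqslant\tau L$. We show that these points are separated.

Let $E,F\in\mathcal F$ be distinct, say $F\not\subset E$. Then $\langle v_F,u_E\rangle>0$. Otherwise, for $x\in F$, inequality (8) at $(x,u_E)$ would give $x\perp u_E$. Inequality (8) for $E$ would then give $x\perp y$ for every $y\in E^\triangle$, that is, $x\in E$.

Thus $r:=R(v_F,u_E)\neq0$, and (7) and (8) give $\|r\|\leqslant\langle v_F,u_E\rangle$. From $(v_F-r,u_E-r)\in\Gamma$ we obtain

$$\langle v_F,u_E\rangle+\|r\|^2=\langle r,v_F+u_E\rangle,\qquad\langle r,u_F\rangle\leqslant0,\qquad\langle r,v_E\rangle\leqslant0.$$

Therefore

$$\|r\|\leqslant\langle r,v_F+u_E-u_F-v_E\rangle=\langle r,w_F-w_E\rangle,$$

so $\|w_F-w_E\|\geqslant1$. The open balls of radius $1/2$ about the points $w_F$ are disjoint, and comparing volumes gives $|\mathcal F|\leqslant(1+2\tau L)^n$. By Straszewicz's theorem [10, Theorem 18.6], a compact base of $K$ has finitely many extreme points. So $K$ is polyhedral, and all its faces are exposed.

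Conversely, let $K$ be polyhedral. Then $G$ is finite, and $C\cap g^\perp\subset\Gamma$ for each $g\in G$. Hoffman's bound for linear systems [17] gives $\tau$ such that

$$\operatorname{dist}(z,\Gamma)\leqslant\tau\big(\operatorname{dist}(z,C)+|\langle g,z\rangle|\big)$$

for all $z$ and all $g\in G$. Choosing $g$ to attain $\mu(z)$ gives a global linear error bound for (4). □

For semialgebraic cones, the loss outside the polyhedral case is at least a square root.

**Theorem 6.2** *Let $K$ be semialgebraic and not polyhedral. If a C-function of class $\mathcal S$ is Lipschitz near the origin and has an error bound of order $\gamma$, then $\gamma\leqslant1/2$. Every symmetric cone has a sublinear C-function with an error bound of order $1/2$.*

*Proof* The map $P=P_K$ is semialgebraic. It is therefore $C^2$ on a dense open set $W$ with finitely many components [18, Chap. 7]. As $P$ is the nonexpansive gradient of a convex function, its Jacobian $J$ is symmetric with eigenvalues in $[0,1]$.

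Suppose that $J^2=J$ throughout $W$. Differentiation shows that the symmetric trilinear form $T(h,a,b)=\langle DJ[h]a,b\rangle$ satisfies

$$T(h,Ja,b)+T(h,a,Jb)=T(h,a,b).$$

So $T(h,a,b)=0$ whenever $a$ and $b$ are eigenvectors with the same eigenvalue. Among any three eigenvectors, two share an eigenvalue. Hence $T=0$, and $P$ is affine on each component of $W$.

By continuity, $P$ then agrees at every point with one of finitely many distinct affine maps. The points where two of these maps coincide lie in finitely many hyperplanes. By connectedness, $P$ is affine on each open cell of this arrangement, and hence on its closure. Thus $K=P(\mathbb R^n)$ is a finite union of polyhedra. Being a closed convex cone, it is polyhedral, a contradiction.

It follows that $J(w)h=\lambda h$ for some $w\in W$, a unit vector $h$ and $\lambda\in\,]0,1[$. Since $P$ is positively homogeneous, we may scale $w$ so that $\|w\|<\rho$, with $\rho$ from Lemma 6.1. Put $x_t=P(w+th)$, $y_0=x_0-w$ and $z_t=(x_t,y_0)\in C$. Then $\|z_0\|=\|w\|$ and

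$$R(z_t)=x_t-P(w+x_t-x_0)=t\lambda(1-\lambda)h+o(t).$$

Choose $F\in\mathcal F$ with $z_0\in F\times F^\triangle$. Near $t=0$, the function $t\mapsto\langle g_F,z_t\rangle$ is $C^2$ and nonnegative, and it vanishes at $0$. Lemma 6.1 gives $\|\Phi(z_t)\|_1=O(t^2)$. By (7), the error bound forces $|t|=O(|t|^{2\gamma})$, so $\gamma\leqslant1/2$.

Now let $K$ be symmetric. Consider the trace of the natural residual, in its variational form

$$\nu(x,y):=\min_{c^2=c}\{\langle x,e-c\rangle+\langle y,c\rangle\}.$$

The function $-\nu$ is sublinear and $\|e\|$-Lipschitz, and it vanishes on $\Gamma$. Let $z=(x,y)\in C$, let $c$ attain the minimum, and write the Peirce decompositions of $x$ and $y$ relative to $c$ with subscripts $1,\frac12,0$. Since $x_1-x_{1/2}+x_0=Q_{2c-e}x\in K$ [11], this element has nonnegative inner product with $y$. Also $\|y_1\|\leqslant\langle y,c\rangle$ and $\|x_0\|\leqslant\langle x,e-c\rangle$. Hence

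$$\langle x,y\rangle\leqslant2\big(\langle x_1,y_1\rangle+\langle x_0,y_0\rangle\big)\leqslant2\|z\|\,\nu(z).$$

With $r=R(z)$, the relation $(x-r,y-r)\in\Gamma$ gives

$$\langle x,y\rangle=\|r\|^2+\langle x-r,y\rangle+\langle x,y-r\rangle\geqslant\|r\|^2.$$

By (7), $\operatorname{dist}^2(z,\Gamma)\leqslant4\|z\|\nu(z)$ on $C$. For arbitrary $z$ with $\|z\|\leqslant1$, apply this to $P_C(z)$. With $d=\operatorname{dist}(z,C)\leqslant1$, we get

$$\operatorname{dist}(z,\Gamma)\leqslant d+2\big(|\nu(z)|+\|e\|d\big)^{1/2}.$$

Thus $(\operatorname{dist}(\cdot,C),-\nu)$ is a sublinear C-function with an error bound of order $1/2$. □

## 7 Conclusions

For proper cones in $\mathbb R^n$, the nonexistence theorem of Miri and Effati extends to all systems of continuous semistrictly quasiconvex equations exactly when the cone is unstable. Unstable cones first appear in dimension four, and they include all nonsymmetric homogeneous cones. For stable cones two convex equations suffice, and under strong stability their nondifferentiability can be confined to the degenerate pairs, where it is unavoidable. A finite convex system with a linear error bound at the origin exists only for polyhedral cones.
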